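\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OhT}{\tilde{\mathcal{O}}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Nearly Optimal Identity Testing between Unknown Joint Distributions\\ using Conditional Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether two unknown distributions over $\bool^n$ are identical or $\epsilon$-far in variation distance, given samples conditioned on subcubes. Bhattacharyya and Chakraborty, who introduced the problem, solved it with polynomially many samples. Adar, Fischer, and Levi reduced the number to $\OhT(n/\epsilon^2)$ and asked whether it can be sublinear in $n$.

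We show that the sample complexity is $\tilde\Theta(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$. The new part is the upper bound. It matches, in both parameters, the known lower bound for two \emph{product} distributions. Thus, under subcube conditioning, arbitrary dependence among the coordinates costs only polylogarithmic factors. The upper bound extends to $\Sigma^n$ with $n\log|\Sigma|$ in place of $n$.

Our tester reveals the coordinates of a sample in random order and compares all the conditional marginals at once. The analysis rests on the fact that correlations which hinder this comparison force the marginals to move. The tester observes this movement and uses it to decide where to spend its samples.
\end{abstract}

\section{Introduction}

\textsc{Property Testing of Distributions.} Deciding whether two sources produce the same distribution is among the oldest questions of distribution testing \cite{BFRSW}. It is known as closeness testing, equivalence testing, or identity testing between unknown distributions. With ordinary samples, a domain of size $N$ and a constant distance parameter, its complexity is $\Theta(N^{2/3})$ \cite{CDVV}. For joint distributions of $n$ variables this is exponential in $n$.

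\subsection*{Conditional Sampling}
Chakraborty, Fischer, Goldhirsh, and Matsliah \cite{CFGM} and Canonne, Ron, and Servedio \cite{CRS} allowed the tester to name a subset of the domain and receive a sample conditioned on it. This lowers the complexity of many problems dramatically. In high dimension, however, a general subset does not even have a short description.

\subsubsection*{Subcube Conditioning}
Bhattacharyya and Chakraborty \cite{BC} restricted the conditions to product sets $A_1\times\dots\times A_n\subseteq\Sigma^n$. Using a chain rule for the variation distance, they tested identity to a known distribution with $\OhT(n^2/\epsilon^2)$ samples, and identity between two unknown distributions with $\OhT(n^5\log\log|\Sigma|/\epsilon^5)$ samples. They also observed that subcube conditioning does not help on product distributions over $\bool^n$. Hence the lower bound $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ of Canonne, Diakonikolas, Kane, and Stewart \cite{CDKS} for two unknown product distributions holds in their model.

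\subsection{Our Results}

We prove that this lower bound is the correct answer for arbitrary distributions, up to logarithmic factors.

\begin{theorem}[Informal]\label{thm:intro}
Let $\mu,\mu'$ be unknown distributions over $\bool^n$. One can test whether they are identical or $\epsilon$-far using $\OhT(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ subcube-conditional samples.\footnote{$\OhT$ hides a polynomial in $\log(n/\epsilon)$, or in $\log(n'/\epsilon)$ when the bound is stated in terms of $n'$.}
\end{theorem}

\begin{theorem}[Informal]\label{thm:introsigma}
Let $\mu,\mu'$ be distributions over $\Sigma^n$, and let $n'=n\lceil\log_2|\Sigma|\rceil$. Whether $\mu$ is known or unknown, one can test identity of $\mu'$ with $\mu$ using $\OhT((n')^{3/4}/\epsilon+\sqrt{n'}/\epsilon^2)$ subcube-conditional samples.
\end{theorem}

\subsubsection*{Comparison to Previous Results}

The closest earlier work is that of Adar, Fischer, and Levi \cite{AFL}. They replaced the variation distance in the chain rule of \cite{BC} by a $\chi^2$-type divergence and obtained the bound $\OhT(n\log|\Sigma|/\epsilon^2)$. They left open whether one can go below linear in $n$, even over $\bool^n$ with $\epsilon$ fixed. Theorem~\ref{thm:intro} answers this question and determines the exponent; see Table~\ref{table}.

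For a known reference distribution with bounded conditional marginals, a nearly linear bound was obtained earlier by Blanca, Chen, \v{S}tefankovi\v{c}, and Vigoda \cite{BCSV}. For the uniform reference distribution, Canonne, Chen, Kamath, Levi, and Waingarten \cite{CCKLW} gave a tester with $\OhT(\sqrt n/\epsilon^2)$ samples, which Chen and Marcussen \cite{CM} extended to hypergrids. In the uniform case every restriction has independent coordinates with known marginals. In our setting the marginals are unknown, and the coordinates can be arbitrarily correlated even when $\mu=\mu'$.

Our optimality claim concerns two unknown distributions over $\bool^n$. We do not claim that the dependence on $|\Sigma|$ is optimal, and for very large alphabets the bounds of \cite{BC} remain smaller.

\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|l|c|}
\hline
Reference & Inputs & Subcube-conditional samples\\
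\hline\hline
\cite{BC} & arbitrary & $\OhT(n^5/\epsilon^5)$\\
\cite{BC}, specialized to bits (see \cite{AFL}) & arbitrary & $\OhT(n^2/\epsilon^2)$\\
\cite{AFL} & arbitrary & $\OhT(n/\epsilon^2)$\\
This paper & arbitrary & $\OhT(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$\\
\hline
\cite{CDKS,BC} & product & $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$\\
\hline
\end{tabular}}
\caption{Testing identity between two unknown distributions over $\bool^n$.}\label{table}
\end{table}

\subsubsection*{Overview of Our Technique}

Draw a sample and reveal its coordinates in random order. This gives a path of shrinking subcubes. If $\mu$ and $\mu'$ are far, a chain rule shows that their conditional marginals differ somewhere on the path. To use fewer than $n$ samples we must compare all the marginals of a subcube at once, as is done for uniformity in \cite{CCKLW}. Two difficulties arise. First, the cost of a comparison grows with the Frobenius norm of the conditional covariance matrix, and the difference may be confined to the few subcubes where this norm is large. Second, the comparison must give more weight to rare values, and we cannot afford to learn these weights in every subcube that we visit.

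We cut the path into \emph{epochs} of $\ell$ steps, where $\sqrt n\le\ell\le n^{3/4}$. A round of the tester picks one epoch and learns the marginals at its start, down to probability $n^{-1/2}$. A value of a coordinate on which $\mu$ and $\mu'$ differ during the epoch is then of one of three kinds.

\begin{enumerate}
\item It has become much rarer than it was at the start, so its weight is out of date. Its probability is a nonnegative martingale, so it is likely to be still rare at the end of the epoch. We count such values at the end, and spend samples on the epoch in proportion to the count.
\item Its probability is below $n^{-1/2}$, and was about that small already at the start. We show that a sample contains only $\OhT(\sqrt n)$ such values, whatever the correlations. This lets us estimate the norm of the covariance cheaply and adapt the sample size to it.
\item It is more frequent, and its weight is still adequate. We show that a large covariance, or a large difference between the marginals, forces the marginals at the two ends of the epoch to be far apart. Four samples give an unbiased estimate of this squared distance, and we inspect the epoch with probability proportional to the estimate.
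\end{enumerate}

When $\mu=\mu'$, the total movement of the marginals along the path is bounded, and a round costs $\OhT(\sqrt n)$ samples in expectation. When they are $\epsilon$-far, a round with the right $\ell$ rejects with probability $\tilde\Omega(\min\{\epsilon n^{-1/4},\epsilon^2\})$.

Several ingredients have earlier sources. That conditioning on random coordinates reduces correlations is the pinning lemma of \cite{Mon,RT}, and our paths are a version of the coordinate-by-coordinate localization of \cite{CE}. Lemma~\ref{lem:cov} is proved by comparison with a linear estimator, an idea used by El Alaoui and Montanari \cite{EM} for the Gaussian channel. Inner-product statistics for comparing means are standard \cite{CQ,CCKLW}, and so is normalization by empirical frequencies \cite{CDVV,CDKS}. Choosing a sample size from a pilot sample goes back to Stein \cite{Stein}. Like \cite{BC,AFL}, we split a budget among dyadic scales following Levin's strategy (see \cite{Gol}).

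\subsection{Organization of the paper}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:chain} proves the chain rule and three further lemmas about random paths. Section~\ref{sec:local} describes the testers that we run inside one subcube. Section~\ref{sec:main} contains the main algorithm and its analysis, and Section~\ref{sec:sigma} treats larger alphabets. Appendix~\ref{app} recalls the lower bound.

\section{Notations and Preliminaries}\label{sec:prelim}

\textsc{Total Variation Distance.} We write $d(\mu,\mu')=\frac12\sum_x|\mu(x)-\mu'(x)|$, and call $\mu,\mu'$ \emph{$\epsilon$-far} if $d(\mu,\mu')\ge\epsilon$. Let $\bar\mu=(\mu+\mu')/2$. The letter $\nu$ stands for either $\mu$ or $\mu'$.

\medskip\noindent
\textsc{Parameters.} Until Section~\ref{sec:sigma} the domain is $\bool^n$. By appending constant coordinates, we assume that $n\ge16$ is a power of $16$. For a sufficiently large absolute constant $C_0$, put
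\[
L=\lceil C_0\ln(n/\epsilon)\rceil,\qquad T=nL,\qquad \alpha=n^{-1/2},\qquad M=(T/\epsilon)^5,\qquad \zeta=\exp(-L/2).
\]
Then $\zeta\le(\epsilon/T)^{20}$. The symbols $\lesssim,\gtrsim,\asymp,\Oh$ hide absolute constants that do not depend on $C_0$.

\medskip\noindent
\textsc{Literals and Weights.} A \emph{literal} is a pair $e=(i,c)\in[n]\times\bool$. We identify a string $x$ with the vector in $\bool^{2n}$ whose entry at $(i,c)$ is $\one[x_i=c]$. This vector has exactly $n$ ones. For nonnegative weights $w$ on the literals, let $\langle u,v\rangle_w=\sum_e w_eu_ev_e$ and $\|u\|_w^2=\langle u,u\rangle_w$. Expressions such as $1/(v+\beta)$ are taken entrywise.

\medskip\noindent
\textsc{Histories and Paths.} A \emph{history} of length $t$ is a sequence $h=(e_1,\dots,e_t)$ of consistent literals, possibly with repetitions. It determines a subcube, and $\nu|h$ denotes $\nu$ conditioned on that subcube. Define
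\[
p^\nu(h)=\Exp_{X\sim\nu|h}[X],\qquad s(h)=p^\mu(h)+p^{\mu'}(h),\qquad \Delta(h)=p^\mu(h)-p^{\mu'}(h),
\]
\[
F^\nu_w(h)=\Big(\sum_{e,e'}w_ew_{e'}\Cov_{X\sim\nu|h}(X_e,X_{e'})^2\Big)^{1/2}.
\]
Thus $F^\nu_w(h)$ is the Frobenius norm of the covariance matrix of $(\sqrt{w_e}X_e)_e$. It is monotone and homogeneous in $w$.

A \emph{$\nu$-path} $h_0,h_1,\dots$ is generated by drawing $x\sim\nu$ and independent uniform indices $i_1,i_2,\ldots\in[n]$, and setting $e_t=(i_t,x_{i_t})$ and $h_t=(e_1,\dots,e_t)$. We write $\nu[h]$ for the probability that it passes through $h$, and use the same terms for $\bar\mu$. Given $h_t$, the string $x$ has law $\nu|h_t$, and the next literal is $e$ with probability $p^\nu_e(h_t)/n$. In particular, $p^\nu(h_t)$ is a martingale along a $\nu$-path. A \emph{$\nu$-continuation} of $h$ extends $h$ in the same way, from a new string $x\sim\nu|h$. A path or continuation of any length costs one sample.

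\medskip\noindent
\textsc{Estimates.} Suppose that we can sample a random vector in $[0,4]^{2n}$ with mean $v$, and let $0<\beta\le1$. To \emph{estimate $v+\beta$} means to average $\Oh(L/\beta)$ samples and add $\beta$. By the Chernoff bound, with probability at least $1-\zeta^2$ the result is within a factor $2$ of $v+\beta$ in every entry. We then call it \emph{accurate}. We analyze the idealized algorithm in which an inaccurate estimate is replaced by its exact target, so that all estimates are accurate. The error this introduces is accounted for at the end of Section~\ref{sec:main}.

\subsubsection*{The SubCube Condition Model}
The oracle $\textsc{SubCond}_\nu$ receives a nonempty product set $A=A_1\times\dots\times A_n$ and returns an independent sample of $\nu$ conditioned on $A$. If $\nu(A)=0$, it samples from some fixed distribution on $A$, which we take as the definition of the conditional distribution. In \cite{BC} this is the uniform distribution; our proofs do not depend on the choice. An \emph{$(\epsilon,\frac13)$-\textsc{SubCond} Identity Tester} for two unknown distributions has access to both oracles. It accepts with probability at least $2/3$ if $\mu=\mu'$, and rejects with probability at least $2/3$ if they are $\epsilon$-far. Its sample complexity is the largest total number of oracle calls that it makes.

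\section{Chain Rule and Conditional Marginals along a Random Path}\label{sec:chain}

Let $\theta(h)=(\mu[h]-\mu'[h])/(\mu[h]+\mu'[h])$ whenever $\bar\mu[h]>0$, and call $h$ \emph{balanced} if $|\theta(h)|\le1/3$. For a balanced history,
\begin{equation}\label{eq:bal}
\tfrac23\,\bar\mu[h]\le\nu[h]\le\tfrac43\,\bar\mu[h].
\end{equation}
Our chain rule keeps track of a first moment, as in \cite{BC}, and of a second moment, as in \cite{AFL}. We use both to obtain the optimal dependence on $\epsilon$.

\begin{lemma}[Chain Rule]\label{lem:chain}
There is an absolute constant $c_0>0$ such that the following holds with $\epsilon_0=c_0\epsilon/L^4$. If $d(\mu,\mu')\ge\epsilon$, then there are numbers $q,\delta\in[\frac{\epsilon}{96T},1]$, $f\in[\frac1n,2]$, $\eta\in(0,1]$, an integer $J\ge1$, and a set of \emph{marked} histories of length less than $T$, with these properties.
\begin{enumerate}
\item[(a)] A marked history $h$ and all its prefixes are balanced. There is a set $I(h)$ of at least $fn$ literals $e$ satisfying $q<s_e(h)\le2q$ and $|\Delta_e(h)|\ge\delta q$.
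\item[(b)] No path contains more than $J$ marked histories, and $\sum_{h\text{ marked}}\bar\mu[h]\ge\eta J$.
\item[(c)] $\eta\cdot\min\{1,\ \delta\sqrt{Jfq},\ \delta Jfq\}\ge\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a $\bar\mu$-path, $\theta_t=\theta(h_t)$ is a martingale in $[-1,1]$ with $\theta_0=0$. The number $\Exp|\theta_T|$ is the variation distance between the laws of $h_T$ under $\mu$ and $\mu'$. All $n$ indices appear by time $T$ with probability at least $1-n\zeta^2$, so $\Exp|\theta_T|\ge\epsilon/2$. Let $\tau$ be the first time that $h_t$ is not balanced, or $T$ if this is earlier. Then $|\theta_\tau|\ge|\theta_T|/3$, and so $\Exp|\theta_\tau|\ge\epsilon/6$.

Fix $t<\tau$, and put $\pi=(1+\theta_t)/2\in[\frac13,\frac23]$ and $\bar p=\pi p^\mu(h_t)+(1-\pi)p^{\mu'}(h_t)$. The next literal is $e$ with probability $\bar p_e/n$. By Bayes' rule, $\theta$ then changes by $d_e=2\pi(1-\pi)\Delta_e/\bar p_e$. Since $s_e/3\le\bar p_e\le s_e$,
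\begin{equation}\label{eq:incr}
|d_e|\le\frac{3|\Delta_e|}{2s_e},\qquad \frac{\bar p_e}{n}|d_e|\le\frac{|\Delta_e|}{2n}.
\end{equation}
For a set $I$ of literals, call $d_{e_{t+1}}\one[e_{t+1}\in I]$ minus its expectation given $h_t$ the \emph{contribution} of $I$ at time $t$. The contributions of the parts of a partition of the literals add up to $\theta_{t+1}-\theta_t$.

Let $Y_0$ be the total contribution, over all $t<\tau$, of the literals with $|\Delta_e(h_t)|\le\epsilon/(24T)$. By \eqref{eq:incr}, $\Exp|Y_0|\le\epsilon/12$. Partition the other literals into the sets $I_{q,\delta}(h_t)$ on which $q<s_e\le2q$ and $\delta<|\Delta_e|/s_e\le2\delta$, where $q$ and $\delta$ are integer powers of two. Such a set is empty unless $q,\delta\in[\frac\epsilon{96T},1]$. For a power of two $f\in[\frac1n,2]$, say that $t<\tau$ is a \emph{$(q,\delta,f)$-time} if $fn\le|I_{q,\delta}(h_t)|<2fn$. For $J=1,2,4,\dots$, let $Y_{q,\delta,f,J}$ be the total contribution of $I_{q,\delta}$ at the $(q,\delta,f)$-times numbered $J,\dots,2J-1$. Then
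\[
\theta_\tau=Y_0+\sum Y_{q,\delta,f,J},\qquad\text{and hence}\qquad |\theta_\tau|\le|Y_0|+\sum\min\{1,|Y_{q,\delta,f,J}|\}.
\]
The sum has $\Oh(L^4)$ terms. So one of these variables, say $Y=Y_{q,\delta,f,J}$, satisfies $\Exp\min\{1,|Y|\}\gtrsim\epsilon/L^4$.

Let $\eta$ be the probability that there are at least $J$ many $(q,\delta,f)$-times. Outside this event $Y=0$. Given the history at the $J$-th such time, $Y$ is a sum of at most $J$ martingale differences. By \eqref{eq:incr}, each has conditional first absolute moment at most $8fq\delta$ and conditional variance at most $36fq\delta^2$. Therefore
\[
\Exp\min\{1,|Y|\}\le\eta\min\{1,\ 6\delta\sqrt{Jfq},\ 8\delta Jfq\},
\]
which gives (c). On every path, mark the histories at the first $J$ many $(q,\delta,f)$-times, and put $I(h)=I_{q,\delta}(h)$. Whether $h$ is marked depends only on $h$, and (a) and (b) hold.
\end{proof}

The next lemma limits how far the marginals move over a whole path. The one after it shows that a large covariance forces them to move.

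\begin{lemma}[Total Movement]\label{lem:move}
Let $p(t)=p^\nu(h_t)$ along a $\nu$-path. For $0<\beta\le1$ and fixed times $t_0<t_1<\cdots$,
\[
\sum_j\Exp\,\|p(t_{j+1})-p(t_j)\|^2_{1/(p(t_j)+\beta)}\le8n\ln(1+1/\beta).
\]
\end{lemma}

\begin{proof}
Fix a literal $e$. Let $u=p_e(t_j)+\beta$, $v=p_e(t_{j+1})+\beta$ and $y=v/u-1$. Since $u,v\le2$,
\[
y-\ln(1+y)\ge\frac{y^2}{2\max\{1,1+y\}}=\frac{(v-u)^2}{2u\max\{u,v\}}\ge\frac{(v-u)^2}{4u}.
\]
The martingale property gives $\Exp y=0$, so $\Exp[(v-u)^2/u]\le4\,\Exp[\ln u-\ln v]$. The sum over $j$ telescopes and is at most $4\ln(1+1/\beta)$. Now sum over the $2n$ literals.
\end{proof}

\begin{lemma}[Covariance Forces Movement]\label{lem:cov}
Let $\nu[h]>0$, and suppose that $w_ep^\nu_e(h)\le K$ for all $e$. If $h^+$ is a $\nu$-continuation of $h$ by $k$ steps, then
\[
F^\nu_w(h)\le\Exp\,\|p^\nu(h^+)-p^\nu(h)\|_w^2+Kn/k.
\]
\end{lemma}

\begin{proof}
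Let $X\sim\nu|h$ generate the continuation, and let $\hat X$ be $n/k$ times the sum of the unit vectors of the $k$ new literals. Given $X$, this vector has mean $X$ and covariance at most $(n/k)\operatorname{diag}(X)$ in the semidefinite order. Put $Y=\sqrt w\,(X-p^\nu(h))$ and $\hat Y=\sqrt w\,(\hat X-p^\nu(h))$, with entrywise products, and let $\Gamma=\Exp\,YY^\top$. Then $\Exp\,\hat YY^\top=\Gamma$ and $\Exp\,\hat Y\hat Y^\top=\Gamma+\Gamma'$, where $0\preceq\Gamma'\preceq(Kn/k)\,\mathrm{Id}$.

Let $F=F^\nu_w(h)=\|\Gamma\|_{\mathrm F}$, which we may assume positive, and let $A=\Gamma/F$, so that $\tr A^2=1$. The vector $U=\Exp[Y\mid h^+]$ equals $\sqrt w\,(p^\nu(h^+)-p^\nu(h))$. Since $\hat Y$ is a function of $h^+$, we have $\Exp\langle U,A\hat Y\rangle=\Exp\langle Y,A\hat Y\rangle=\tr(A\Gamma)=F$. Hence
\[
\Exp\|U\|^2\ge2\,\Exp\langle U,A\hat Y\rangle-\Exp\|A\hat Y\|^2=2F-\tr(A^2\Gamma)-\tr(A^2\Gamma')\ge F-Kn/k.\qedhere
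\]
\end{proof}

We now define the weights that the tester learns. Fix $\ell\ge\sqrt n$. For a history $h_a$ whose length $a$ is a positive multiple of $\ell$, its \emph{profile} is the vector
\begin{equation}\label{eq:profile}
\sigma=\alpha+s(h_a)+\frac1\ell\sum_{u=a-\ell}^{a-1}s(h_u).
\end{equation}
For $a=0$ we set every entry of $\sigma$ to $3$. In both cases $\sigma\ge\alpha+s(h_a)$. The average over the past in \eqref{eq:profile} yields an exponential tail bound that needs no independence.

\begin{lemma}[Samples Have Small Weight]\label{lem:load}
Let $x$ generate a $\nu$-path, and let $\sigma$ be the profile of $h_a$. Then $\Pr[\,\|x\|^2_{1/\sigma}>12Ln\,]\le2\zeta^2$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. For $a-\ell\le u<a$, put
\[
y_u=\frac{\alpha}{\alpha+s_{e_{u+1}}(h_u)}\in[0,1],\qquad \lambda_u=\frac1n\sum_e\frac{x_e}{\alpha+s_e(h_u)}.
\]
We compute the mean of $y_u$ in two filtrations. As $p^\nu\le s$, we have $\Exp[y_u\mid h_u]\le2\alpha$. Also, $\Exp[y_u\mid h_u,x]=\alpha\lambda_u$. On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. Successive conditioning therefore gives
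\[
\Exp\exp\Big(\sum_uy_u-4\alpha\ell\Big)\le1,\qquad \Exp\exp\Big(\frac\alpha2\sum_u\lambda_u-\sum_uy_u\Big)\le1.
\]
By Markov's inequality, both exponents are at most $L$ except with probability $2\zeta^2$. In that case $\frac1\ell\sum_u\lambda_u\le8+4L/(\alpha\ell)\le12L$. Finally, $\|x\|^2_{1/\sigma}\le\frac n\ell\sum_u\lambda_u$ by the convexity of $z\mapsto1/z$.
\end{proof}

\section{Testing Marginals on a Single Subcube}\label{sec:local}

\begin{lemma}\label{lem:mean}
There is a tester $\mathsf{MeanTest}(h,w,m)$ that uses $\Oh(mL)$ samples and, with probability at least $1-\zeta^2$,
\begin{itemize}
\item accepts if $\mu|h=\mu'|h$, and
\item rejects if $\|\Delta(h)\|_w>0$ and $m\|\Delta(h)\|_w^2\ge10\,(F^\mu_w(h)+F^{\mu'}_w(h))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V=\sqrt w\,(X-Y)$ for independent $X\sim\mu|h$ and $Y\sim\mu'|h$. Its mean $v$ has norm $\|\Delta(h)\|_w$, and its covariance $\Gamma$ satisfies $\|\Gamma\|_{\mathrm F}\le F^\mu_w(h)+F^{\mu'}_w(h)$. Let $Z$ be the inner product of two independent averages of $m$ copies of $V$. In the first case $Z$ is symmetric about zero, so $\Pr[Z>0]\le1/2$. In the second case, $\Exp Z=\|v\|^2$ and
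\[
\Var Z=2v^\top\Gamma v/m+\|\Gamma\|_{\mathrm F}^2/m^2\le\|v\|^4/4,
\]
so $\Pr[Z>0]\ge3/4$. The tester draws $\Oh(L)$ copies of $Z$ and rejects if more than $5/8$ of them are positive.
\end{proof}

The main algorithm calls this tester in three ways. Below, $\hat\sigma$ is its current estimate of a profile, and $\kappa=n/\ell^2\le1$. Every step uses new samples unless stated otherwise, and a procedure rejects if any of its calls to \textsf{MeanTest} does.

\begin{description}
\item[$\mathsf{LiteralTest}(h,m)$.] For every literal $e$, run $\mathsf{MeanTest}(h,\one_{\{e\}},m)$, using the same $\Oh(mL)$ samples for all literals. By Lemma~\ref{lem:mean}, this rejects with probability at least $1-\zeta^2$ if $m\Delta_e(h)^2\ge10s_e(h)>0$ for some $e$.

\item[$\mathsf{HeavyTest}(h,m)$.] For each $r=1,2,4,\ldots\le m$, compute an estimate $\hat s$ of $s(h)+1/r$ and run $\mathsf{MeanTest}(h,1/(\hat\sigma+\kappa\hat s),m)$. For $m\le M$ this uses $\Oh(mL^2)$ samples.

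\item[$\mathsf{LightTest}(h,m)$.] Let $S=\{e:\hat\sigma_e\le2^{14}\alpha\}$. Compute an estimate $\hat s$ of $s(h)+1/m$, and put $w=\one_S/\hat s$. Draw $X_1,\dots,X_m,X'_1,\dots,X'_m$ from the even mixture of $\mu|h$ and $\mu'|h$, and let
\[
\hat g=\frac1{m^2}\sum_{i,j}\langle X_i,X'_j\rangle_w^2,\qquad m'=\Big\lceil m\big(1+\sqrt{\hat g/n}\big)\Big\rceil.
\]
Run $\mathsf{MeanTest}(h,w,m')$. This uses $\Oh(m'L)$ samples.
\end{description}

The guarantee of \textsf{LightTest} does not involve the covariance.

\begin{lemma}\label{lem:light}
Let $m\le M$ and $k\ge\sqrt n$. Suppose that under each of $\mu|h$ and $\mu'|h$, a sample contains more than $k$ literals of $S$ with probability at most $\zeta$. If
\[
m\sum_{e\in S}\frac{\Delta_e(h)^2}{s_e(h)+1/m}\ge1200\,k,
\]
then $\mathsf{LightTest}(h,m)$ rejects with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $w$, and let $X,X'$ be independent samples from the even mixture. Put $G=\langle X,X'\rangle_w$, $g=\Exp G^2=\Exp\hat g$, and $K=\sum_{e\in S}X_e\le n$. If $A$ is the second moment matrix of $\sqrt w\,X$, then $g=\|A\|_{\mathrm F}^2$. Each of the two weighted covariance matrices lies between $0$ and $2A$, so
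\begin{equation}\label{eq:Fg}
F^\mu_w(h)+F^{\mu'}_w(h)\le4\sqrt g.
\end{equation}
By accuracy, $w_e\le2m$ and $w_es_e(h)\le2$. Hence $0\le G\le2mK$ and $\Exp[G\mid X]\le K$, and so $\Exp[G^2\mid X]\le2mK^2$. Two terms of $\hat g$ are independent unless they share a sample. Therefore
\[
\Var\hat g\le\frac{\Exp G^4}{m^2}+\frac2m\Exp\big[\Exp[G^2\mid X]^2\big]\le8\,\Exp[K^2G^2]\le8(k^2g+4m^2n^4\zeta)\le8(k^2g+1).
\]
If $g\ge200k^2$, Chebyshev's inequality gives $\hat g\ge g/2$ with probability at least $3/4$, and then $m'\ge m\sqrt g/(15k)$. If $g<200k^2$, the same bound follows from $m'\ge m$. The hypothesis and accuracy give $m\|\Delta(h)\|_w^2\ge600k$. So with probability at least $3/4$ we have $m'\|\Delta(h)\|^2_w\ge40\sqrt g$, and Lemma~\ref{lem:mean} applies by \eqref{eq:Fg}.
\end{proof}

\section{Identity Testing between Two Unknown Joint Distributions}\label{sec:main}

Let $\epsilon_0$ be as in Lemma~\ref{lem:chain}. For a large absolute constant $C_1$, put
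\[
\gamma=\min\{\epsilon_0n^{-1/4},\ \epsilon_0^2\},\qquad R=\lceil C_1L^3/\gamma\rceil,\qquad B=C_1R\sqrt n\,L^4.
\]
A \emph{round} of the algorithm works on one \emph{epoch} $\{a,\dots,a+\ell-1\}$, starting from a history $h_a$. It uses two operations.
\begin{itemize}
\item To draw a \emph{fair continuation}, choose $\nu\in\{\mu,\mu'\}$ by a new fair coin and draw a $\nu$-continuation of $h_a$ up to time $b=a+2\ell$.
\item $\mathsf{Scan}(\Lambda,\mathsf{Test})$ acts on the current continuation. For each $m=1,2,4,\ldots\le M$ and each $t$ in the epoch, independently, it runs $\mathsf{Test}(h_t,m)$ with probability $\min\{1,\Lambda\sqrt n/(\ell m)\}$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Testing identity between two unknown distributions over $\bool^n$}\label{alg}
\begin{algorithmic}[1]
\STATE Throughout, output REJECT as soon as a test rejects or more than $B$ samples are requested.
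\FOR{each power of two $\ell\in[\sqrt n,n^{3/4}]$, and each of $R$ rounds}
\STATE Choose $a\in\{0,\ell,\dots,T-\ell\}$ uniformly, and draw a $\bar\mu$-path up to time $a$.
\STATE \label{st:profile} Compute an estimate $\hat\sigma$ of the profile $\sigma$ of $h_a$ (if $a=0$, set $\hat\sigma=\sigma$).
\STATE Draw a fair continuation, and compute an estimate $\hat u$ of $p^\nu(h_b)+\alpha$.
\STATE \label{st:fresh} Let $N=|\{e:\hat u_e\le\hat\sigma_e/128\}|$. Run $\mathsf{Scan}(N/\ell,\mathsf{LiteralTest})$.
\STATE \label{st:light} Run $\mathsf{Scan}(1,\mathsf{LightTest})$.
\FOR{each of $n/\ell$ repetitions}
\STATE Draw a new fair continuation, and independent samples $X,X'\sim\nu|h_b$ and $Y,Y'\sim\mu|h_a$.
\STATE Let $Z=\langle X-Y,X'-Y'\rangle_{1/\hat\sigma}$.
\STATE \label{st:heavy} With probability $\min\{1,(\ell+|Z|)/n\}$, run $\mathsf{Scan}(1,\mathsf{HeavyTest})$.
\ENDFOR
\ENDFOR
\STATE Output ACCEPT.
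\end{algorithmic}
\end{algorithm}

In Step~\ref{st:profile}, the vector $\sigma-\alpha$ is four times the mean of a sample from $\nu|h_u$. Here $\nu$ is chosen by a fair coin, and $u$ equals $a$ with probability $1/2$ and is otherwise uniform in $\{a-\ell,\dots,a-1\}$. So this step uses $\Oh(L\sqrt n)$ samples.

\begin{theorem}\label{thm:main}
For every $0<\epsilon<1$, Algorithm~\ref{alg} is an $(\epsilon,\frac13)$-\textsc{SubCond} Identity Tester for two unknown distributions over $\bool^n$. Its sample complexity is
\[
\Oh\Big(\Big(\frac{n^{3/4}}{\epsilon}+\frac{\sqrt n}{\epsilon^2}\Big)L^{15}\Big),\qquad\text{where }L=\lceil C_0\ln(n/\epsilon)\rceil.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Sample Complexity of Algorithm~\ref{alg}}

The algorithm draws at most $B=\Oh(L^7\sqrt n/\gamma)$ samples, which is within the stated bound. We must show that it rarely reaches this limit on identical distributions.

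\begin{lemma}\label{lem:cost}
If $\mu=\mu'$, a round uses $\Oh(L^3\sqrt n)$ samples in expectation.
\end{lemma}

\begin{proof}
The history $h_a$ followed by any one of its continuations is a $\mu$-path. Write $p(t)=p^\mu(h_t)$ and $F_w(t)=F^\mu_w(h_t)$. Outside the scans, a round uses $\Oh(L\sqrt n)$ samples. A call to $\mathsf{Scan}(\Lambda,\cdot)$ with \textsf{LiteralTest} or \textsf{HeavyTest} uses $\Oh(\Lambda L^3\sqrt n)$ samples in expectation. We treat the three scanning steps in turn.

\medskip\noindent
\emph{Step~\ref{st:fresh}.} It suffices to prove $\Exp N\lesssim\ell$. The choice $a=0$ contributes at most $2n\ell/T$. Suppose that $a>0$ and that $e$ is counted in $N$. Then
\[
32\,(p_e(b)+\alpha)\le\sigma_e\le\alpha+4\max_{a-\ell\le u\le a}p_e(u).
\]
So for some power of two $y\in[\alpha,1]$, the martingale $p_e$ falls from at least $2y$ to at most $y$ during $[a-\ell,a+2\ell]$. After such a fall, a nonnegative martingale returns to $2y$ with probability at most $1/2$. Hence for each $y$ the expected number of falls on the whole path is at most $2$. For $a$ in one residue class modulo $3\ell$, the intervals $[a-\ell,a+2\ell]$ have disjoint interiors. Thus $\sum_{a>0}\Pr[e\text{ is counted}\mid a]\lesssim L$, and $\Exp N\lesssim(\ell/T)\,nL=\ell$.

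\medskip\noindent
\emph{Step~\ref{st:light}.} The times tested are chosen independently of the path. So it suffices to prove, for each $m$, that $\Exp\sqrt{\hat g}\lesssim\sqrt n$ in $\mathsf{LightTest}(h_t,m)$, on average over $0\le t<T$. In the notation of Lemma~\ref{lem:light}, given $h_t$ and $w$,
\[
\Exp\sqrt{\hat g}\le\|A\|_{\mathrm F}\le F_w(t)+\|p(t)\|_w^2\le2F_{1/(p(t)+1/m)}(t)+2\sum_{e\in S}p_e(t).
\]
Given $h_a$ and $\hat\sigma$, the last sum has mean $\sum_{e\in S}p_e(a)\le\sum_{e\in S}\sigma_e\lesssim\sqrt n$. By Lemma~\ref{lem:cov} with $K=1$ and $k=\sqrt n$,
\[
\Exp F_{1/(p(t)+1/m)}(t)\le\sqrt n+\Exp\,\|p(t+\sqrt n)-p(t)\|^2_{1/(p(t)+1/m)}.
\]
Apply Lemma~\ref{lem:move} to each residue class modulo $\sqrt n$. The average over $t$ of the last term is $\Oh(\sqrt n\cdot nL/T)=\Oh(\sqrt n)$.

\medskip\noindent
\emph{Step~\ref{st:heavy}.} It suffices to prove $\Exp|Z|\lesssim\ell$, since the expected number of scans is then $\Oh(1)$. Condition on the path and on $\hat\sigma$, and let $w=1/\sigma$ and $U=\{e:p_e(b)>2p_e(a)\}$. For $e\in U$,
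\[
\Exp\big[|X_e-Y_e|\,|X'_e-Y'_e|\big]\le(p_e(b)+p_e(a))^2\le9\,(p_e(b)-p_e(a))^2.
\]
The part of $Z$ outside $U$ is the inner product of two independent copies of a vector, with mean $v$ and covariance $\Gamma$, say. Its root mean square is $\|\Gamma+vv^\top\|_{\mathrm F}\le\|\Gamma\|_{\mathrm F}+\|v\|^2$. Let $w'$ be $w$ with the entries in $U$ set to zero. We conclude that the conditional expectation of $|Z|$ is
\[
\Oh\big(\|p(b)-p(a)\|_w^2+F_w(a)+F_{w'}(b)\big).
\]
We have $w_ep_e(a)\le1$ and $w'_ep_e(b)\le2$. Apply Lemma~\ref{lem:cov} with $k=\ell$ at times $a$ and $b$. As $w'\le w\le1/(p(a)+\alpha)$ and martingale increments are orthogonal, for each $a$ we get
\[
\Exp\big[\,|Z|\;\big|\;a\big]\lesssim\Exp\,\|p(a+3\ell)-p(a)\|^2_{1/(p(a)+\alpha)}+n/\ell.
\]
By Lemma~\ref{lem:move}, applied to the three residue classes of $a$ modulo $3\ell$, the first term averages to $\Oh((\ell/T)\,nL)=\Oh(\ell)$. Finally, $n/\ell\le\ell$.
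\end{proof}

\subsubsection{Correctness of Algorithm~\ref{alg}}

\textsc{Completeness.} Let $\mu=\mu'$. There are $\Oh(LR)$ rounds. By Lemma~\ref{lem:cost} and Markov's inequality, the limit $B$ is exceeded with probability at most $1/10$ if $C_1$ is large. Within that limit there are at most $2nB$ calls to \textsf{MeanTest}, each rejecting with probability at most $\zeta^2$. So the algorithm accepts with probability at least $4/5$.

\medskip\noindent
\textsc{Soundness.} Let $d(\mu,\mu')\ge\epsilon$. Take $q,\delta,f,\eta,J$ and the marked histories from Lemma~\ref{lem:chain}, and put
\[
D=fq\delta^2,\qquad H=\eta JD.
\]
Part (c) of that lemma gives
\begin{equation}\label{eq:H}
\eta\ge\epsilon_0,\qquad H\ge\epsilon_0^2/\eta\ge\epsilon_0^2,\qquad H\ge\epsilon_0\delta.
\end{equation}
Let $\ell$ be the least power of two that is at least $\max\{\sqrt n,\ \epsilon_0n^{3/4}/\eta,\ \delta n^{3/4}\}$. Then $\ell\le n^{3/4}$, so the algorithm tries this value. Moreover,
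\begin{equation}\label{eq:ell}
\eta\ell/n\ge\gamma,\qquad H\sqrt n/\ell\ge\gamma/2,\qquad \ell^3\ge\delta^2n^2.
\end{equation}
The second inequality follows by checking each of the three terms of the maximum against \eqref{eq:H}. The third holds because $\ell^3\ge(\delta n^{3/4})^2\sqrt n$. We shall prove that one round with this $\ell$ rejects with probability $\gtrsim\gamma/L^3$. Then, for large $C_1$, one of the $R$ rounds rejects with probability at least $4/5$. We may ignore the limit $B$, since exceeding it also causes rejection.

\medskip
For a marked history $h$, let $h_a$ be its prefix at the start of its epoch, and let $\sigma$ be the profile of $h_a$. Call $h$ \emph{tame} if $\Pr[\,\|X\|^2_{1/\sigma}>12Ln\,]\le\zeta$ under each of $\mu|h$, $\mu'|h$ and $\mu|h_a$. By Lemma~\ref{lem:load} and Markov's inequality, at any fixed time each of these conditions fails with probability at most $2\zeta$ along a path of the corresponding distribution. By \eqref{eq:bal}, the marked histories that are not tame have total $\bar\mu$-mass at most $9T\zeta\le\epsilon_0/2\le\eta J/2$.

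Call a literal $e\in I(h)$ \emph{fresh} if $\sigma_e\ge2^{12}(q+\alpha)$, and \emph{old} otherwise. We divide the tame marked histories into types.
\begin{description}
\item[Type 1.] At least $fn/2$ literals of $I(h)$ are fresh.
\item[Type 2.] The history is not of Type 1, and $q<\alpha$.
\item[Type $(3,\Phi)$,] for a power of two $\Phi$. The history is not of Type 1, $q\ge\alpha$, and
\[
\Phi\le\ell+nD+F^\mu_W(h)+F^{\mu'}_W(h)<2\Phi,\qquad\text{where }W=\frac1{\sigma+\kappa s(h)}.
\]
\end{description}
In Types 2 and $(3,\Phi)$ there are at least $fn/2$ old literals. The Frobenius norm of a covariance matrix is at most its trace, so $\Phi\lesssim n^{3/2}$ and there are $\Oh(L)$ types. Fix a type of total $\bar\mu$-mass $\gtrsim\eta J/L$, and call its histories \emph{good}.

For the history $h_a$ drawn in a round, define
\[
z=\sum_h\bar\mu[h]/\bar\mu[h_a],
\]
where $h$ ranges over the good histories that extend or equal $h_a$ and whose length lies in the epoch. By Lemma~\ref{lem:chain}(b) and the uniform choice of $a$,
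\begin{equation}\label{eq:z}
z\le J,\qquad \Exp z\gtrsim\frac\ell T\cdot\frac{\eta J}L=\frac{\eta J\ell}{nL^2}.
\end{equation}
Condition on $h_a$ and $\hat\sigma$. We use two facts. First, by \eqref{eq:bal}, for either $\nu$ and each $h$ in the sum above,
\begin{equation}\label{eq:pass}
\Pr[\text{a $\nu$-continuation of $h_a$ passes through }h]\ge\tfrac12\,\bar\mu[h]/\bar\mu[h_a].
\end{equation}
Second, suppose that $\mathsf{Test}(h,m)$ rejects with probability at least $1/2$ at every such $h$, and that a continuation contains $j$ of them. As $j\le J$, for any $\lambda\le\Lambda\sqrt n/(\ell m)$ we have
\begin{equation}\label{eq:scan}
\Pr[\mathsf{Scan}(\Lambda,\mathsf{Test})\text{ rejects}]\ge1-\big(1-\tfrac12\min\{1,\lambda\}\big)^j\gtrsim j\min\{\lambda,1/J\}.
\end{equation}
Each value of $m$ chosen below is $\Oh((T/\epsilon)^{9/2})$, by the ranges in Lemma~\ref{lem:chain}. It is therefore at most $M$.

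\begin{claim}\label{cl:one}
If the good histories have Type 1, the round rejects with conditional probability $\gtrsim z\min\{Dn^{3/2}/\ell^2,\,1/J\}$.
\end{claim}

\begin{proof}
Let $m$ be the least power of two that is at least $20/(q\delta^2)$. Then $\mathsf{LiteralTest}(h,m)$ rejects at every good $h$ with probability at least $1/2$.

Condition on $\nu$ and on the continuation passing through a good $h$. For a fresh literal $e$ we have $p_e^\nu(h)\le2q$, so Markov's inequality gives $p^\nu_e(h_b)\le8q$ with probability at least $3/4$. In that case
\[
\hat u_e\le16(q+\alpha)\le\sigma_e/256\le\hat\sigma_e/128,
\]
and $e$ is counted in $N$. By Markov's inequality again, at least half of the fresh literals are counted with probability at least $1/2$. Then $N\ge fn/4$.

Summing over $h$ and using \eqref{eq:pass}, we get $\Exp[j\cdot\one[N\ge fn/4]]\ge z/4$. When $N\ge fn/4$, the scan in Step~\ref{st:fresh} has $\Lambda\sqrt n/(\ell m)\gtrsim Dn^{3/2}/\ell^2$. Now apply \eqref{eq:scan}.
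\end{proof}

\begin{claim}\label{cl:two}
If the good histories have Type 2, the round rejects with conditional probability $\gtrsim (z/L)\min\{nD/\ell,\ n^{3/4}\sqrt{Dq}/\ell,\ 1/J\}$.
\end{claim}

\begin{proof}
An old literal has $\sigma_e<2^{13}\alpha$, so it belongs to $S$. Every literal in $S$ has $\sigma_e\le2^{15}\alpha$. Hence a tame history satisfies the first hypothesis of Lemma~\ref{lem:light} with $k=2^{15}\cdot12L\sqrt n$. The old literals give
\[
\sum_{e\in S}\frac{\Delta_e(h)^2}{s_e(h)+1/m}\ge\frac{fn}2\cdot\frac{\delta^2q^2}{2q+1/m}\gtrsim nD\min\{1,qm\}.
\]
So the second hypothesis holds for a power of two
\[
m\asymp L\max\Big\{\frac1{\sqrt n\,D},\ \frac1{n^{1/4}\sqrt{Dq}}\Big\}.
\]
We can take $m\ge1$ because $D\le2q<2\alpha$. By \eqref{eq:pass}, $\Exp j\ge z/2$. Now apply \eqref{eq:scan} to Step~\ref{st:light} with $\lambda=\sqrt n/(\ell m)$.
\end{proof}

\begin{claim}\label{cl:three}
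If the good histories have Type $(3,\Phi)$, the round rejects with conditional probability $\gtrsim(z/L)\min\{Dn^{3/2}/\ell^2,\,1/J\}$.
\end{claim}

\begin{proof}
Let $m$ be the least power of two that is at least $C\Phi/(nD)$, for a large absolute constant $C$. As $2\Phi>nD$, we have $m\asymp\Phi/(nD)$. Let $r$ be the least power of two that is at least $\max\{1,\kappa/q\}$. By the last inequality of \eqref{eq:ell},
\[
\frac\kappa q=\frac n{\ell^2q}\le\frac{\ell}{nq\delta^2}=\frac{f\ell}{nD}\le\frac{4\Phi}{nD}.
\]
So $r\le m$, and $\mathsf{HeavyTest}(h,m)$ tries this $r$. The resulting weights $w=1/(\hat\sigma+\kappa\hat s)$ satisfy $w\le2W$. On an old literal, $\sigma_e\lesssim q$ and $\kappa(s_e(h)+1/r)\le3q$, so $w_e\gtrsim1/q$. Thus $\|\Delta(h)\|_w^2\gtrsim nD$, while $F^\mu_w(h)+F^{\mu'}_w(h)\le4\Phi$. By Lemma~\ref{lem:mean}, $\mathsf{HeavyTest}(h,m)$ rejects at every good $h$ with probability at least $1/2$.

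Next we bound the probability that Step~\ref{st:heavy} starts a scan. Consider one repetition, and let $\Exp_{\nu,h}$ denote expectation given $\nu$ and given that the continuation passes through a good $h$. By the martingale property,
\[
\Exp_{\nu,h}Z=\|p^\nu(h)-p^\mu(h_a)\|^2_{1/\hat\sigma}+\Exp_{\nu,h}\|p^\nu(h_b)-p^\nu(h)\|^2_{1/\hat\sigma}.
\]
The first terms, for $\nu=\mu$ and $\nu=\mu'$, add up to at least $\frac12\|\Delta(h)\|^2_{1/\hat\sigma}\gtrsim nD$. For the second term, note that $1/\hat\sigma\ge W/2$, that $W_ep_e^\nu(h)\le1/\kappa$, and that at least $\ell$ steps remain until time $b$. Since $n/(\kappa\ell)=\ell$, Lemma~\ref{lem:cov} bounds this term from below by $(F^\nu_W(h)-\ell)/2$. Consequently, for at least one choice of $\nu$,
\[
\ell+\Exp_{\nu,h}|Z|\gtrsim\Phi.
\]
Under this conditioning, each of $X,X'$ has law $\nu|h$. By tameness and the Cauchy--Schwarz inequality, $|Z|\le96Ln$ except with probability $4\zeta$. Also $|Z|\le8n^{3/2}$ always, so the exceptional event contributes negligibly to the expectation. It follows that
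\[
\Exp_{\nu,h}\min\{1,(\ell+|Z|)/n\}\gtrsim\Phi/(nL).
\]
Summing over $h$ with \eqref{eq:pass} gives $\Exp[j\cdot\one[\text{a scan starts}]]\gtrsim z\Phi/(nL)$. By \eqref{eq:scan}, one repetition rejects with probability
\[
\gtrsim\frac{z\Phi}{nL}\min\Big\{\frac{Dn^{3/2}}{\ell\Phi},\frac1J\Big\}\gtrsim\frac\ell n\cdot\frac zL\min\Big\{\frac{Dn^{3/2}}{\ell^2},\frac1J\Big\},
\]
where we used $2\Phi\ge\ell$. The last expression is at most $\ell/n$, because $z\le J$. The $n/\ell$ repetitions are conditionally independent, so the claim follows.
\end{proof}

We now average over $h_a$ and $\hat\sigma$ using \eqref{eq:z}. In the cases of Claims~\ref{cl:one} and~\ref{cl:three}, a round rejects with probability
\[
\gtrsim\frac1{L^3}\min\Big\{\frac{H\sqrt n}\ell,\ \frac{\eta\ell}n\Big\}\gtrsim\frac\gamma{L^3},
\]
by \eqref{eq:ell}. In the case of Claim~\ref{cl:two}, it rejects with probability
\[
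\gtrsim\frac1{L^3}\min\Big\{H,\ \frac{\eta J\delta q\sqrt f}{n^{1/4}},\ \frac{\eta\ell}n\Big\}\gtrsim\frac\gamma{L^3}.
\]
Here the first and last terms are bounded by \eqref{eq:H} and \eqref{eq:ell}. The middle term is bounded by Lemma~\ref{lem:chain}(c) and $\sqrt f\ge f/\sqrt2$. This proves soundness.

\medskip
Finally, the actual algorithm computes at most $B$ estimates. So it can be coupled to agree with the idealized one except with probability $B\zeta^2<1/10$. Its error probability is therefore at most $1/5+1/10<1/3$, and Theorem~\ref{thm:main} follows. \qed

\section{Testing Identity over Larger Alphabets}\label{sec:sigma}

As in \cite{AFL}, a binary encoding extends the tester to any finite alphabet.

\begin{theorem}\label{thm:sigma}
Let $|\Sigma|\ge2$, $n'=n\lceil\log_2|\Sigma|\rceil$ and $0<\epsilon<1$. There is an $(\epsilon,\frac13)$-\textsc{SubCond} Identity Tester for two unknown distributions over $\Sigma^n$ with sample complexity $\OhT((n')^{3/4}/\epsilon+\sqrt{n'}/\epsilon^2)$. The same bound holds for testing identity with a known distribution.
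\end{theorem}

\begin{proof}
Encode the symbols injectively by strings of $\lceil\log_2|\Sigma|\rceil$ bits. This preserves the variation distance. The preimage of a subcube of $\bool^{n'}$ is a product set in $\Sigma^n$, so one oracle call simulates one query of Algorithm~\ref{alg}. If the preimage is empty, the subcube has probability zero and we return a fixed point of it. If one distribution is known, the tester simulates its oracle directly.
\end{proof}

\section{Conclusion}
Testing identity between two unknown distributions over $\bool^n$ takes $\tilde\Theta(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ subcube-conditional samples for all $\epsilon$ below an absolute constant, as it does for product distributions. We have not tried to optimize the logarithmic factors. Our arguments do not determine whether they can be removed, or what the optimal dependence on $|\Sigma|$ is.

\appendix
\section{The Matching Lower Bound}\label{app}

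The lower bound is not new. It combines the following theorem with the observation of \cite{BC} on product distributions.

\begin{theorem}[\cite{CDKS}]\label{thm:cdks}
There is an absolute constant $\epsilon_1>0$ such that the following holds for $0<\epsilon\le\epsilon_1$. Any algorithm that, given ordinary samples from two unknown product distributions over $\bool^n$, decides with probability at least $2/3$ whether they are identical or $\epsilon$-far, needs $\Omega(\max\{n^{3/4}/\epsilon,\sqrt n/\epsilon^2\})$ samples.
\end{theorem}

Let $\epsilon\le\epsilon_1/2$, and consider two product distributions that are identical or $2\epsilon$-far. Flip each bit of each sample independently with probability $\epsilon/(2n)$. This moves each distribution by at most $\epsilon/2$, so the results are identical or $\epsilon$-far. They are product distributions with full support. A sample from such a distribution conditioned on a subcube is obtained from one ordinary sample by overwriting the fixed coordinates. By Theorem~\ref{thm:cdks}, every $(\epsilon,\frac13)$-\textsc{SubCond} Identity Tester for two unknown distributions therefore needs $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ samples.

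\end{document}
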